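\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\def\RR{\mathbb{R}}
\def\tr{\operatorname{tr}}

\title{Determinantal sampling designs with a prescribed variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the variance of the Horvitz-Thompson estimator under a fixed size determinantal sampling design can be prescribed up to a constant factor, for all variables of interest at once. The data are first order inclusion probabilities and a target covariance matrix. We assume that the target satisfies the Sen-Yates-Grundy conditions and the obvious linear constraints, and that it gives no domain an almost deterministic sample size. We construct a real projection kernel that has exactly these inclusion probabilities and whose variance is bounded above and below by constant multiples of the target. The constants depend only on the last assumption, and not on the size of the population or of the sample. Under that assumption, every fixed size design with negative pair correlations thus has a determinantal counterpart. Without it, we show that all determinantal designs can be worse by a power of the population size.
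\end{abstract}

\section{Introduction}

A sample is drawn once and then serves many variables, most of them unknown at the design stage. For the Horvitz-Thompson estimator, the accuracy of the design on all these variables is described by one quadratic form, its variance. One would like to choose this form first, for instance from the geography of the population, and then find a design that has
\begin{itemize}
\item the prescribed first order inclusion probabilities,
\item a fixed size,
\item the chosen variance,
\item a known law and a simple selection algorithm.
\end{itemize}

The determinantal sampling designs of \citet{LM} provide the first, second and fourth items. Much less is known about the third. Loonis and Mary prove that reproducing the variance of simple random sampling amounts to finding an equiangular tight frame, which often does not exist. They also ask how small the variance can be made, and whether a fixed size design is the best choice. \citet{Loonis} parametrizes the kernels with a given diagonal, but the set of their variances has not been described. Sharp asymptotics or rates are known for particular kernels (\citet{Berman}, \citet{TGBG}, \citet{TGG}).

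The problem is hard even if the design need not be determinantal. It is studied in sampling theory (\citet{GS}, \citet{Bondesson}) and, under the name of realizability, in statistical physics (\citet{Yamada}, \citet{KLS}). The general existence results of \citet{KLS} are low density results, which do not reach the correlations imposed by a fixed size.

We solve the problem up to constant factors, under one connection hypothesis, and with a single determinantal design (Theorem \ref{thMain}). The target is not assumed to come from a sampling design. The proof combines the solution of the Kadison-Singer problem with that of the weak circular flow conjecture.

Section \ref{secDef} states the theorem and the results on which it rests. Section \ref{secStrata} divides the population into approximate strata adapted to the target. Section \ref{secKernel} couples these strata into a projection matrix and completes the proof. Section \ref{secOpt} draws the consequences for optimal designs and shows that the connection hypothesis cannot be removed.

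\section{Definition and general properties}\label{secDef}

\subsection{Variance forms}

The population is $U=\{1,\dots,N\}$. We fix $\pi_k\in(0,1)$ such that $n=\sum_k\pi_k$ is an integer. For vectors $m,f\in\RR^U$ and a domain $A\subseteq U$ we write
\[m(f)=\sum_k m_kf_k,\qquad m(A)=\sum_{k\in A}m_k,\qquad \|f\|_m^2=\sum_km_kf_k^2 .\]
We call $\pi(A)$ the mass of $A$. The mean of $f$ on $A$ with weights $\pi_k$ is $\bar f_A$, and $\cS_A(f)=\sum_{k\in A}\pi_k(f_k-\bar f_A)^2$. For an array $w$ we set $w(A,B)=\sum_{k\in A,l\in B}w_{kl}$. The basis vectors are $e_k$, and $D_f$ is the diagonal matrix with diagonal $f$. The Frobenius norm of a matrix is $|X|$ and its operator norm is $\|X\|$. Inequalities between symmetric matrices are inequalities between quadratic forms.

Let $\mathbb S$ be drawn from a design $\cP$ with inclusion probabilities $\pi_k$ and $\pi_{kl}$, and set $V_\cP(f)=var(\sum_{k\in\mathbb S}f_k)$. The Horvitz-Thompson estimator of the total of $y$ has variance $V_\cP(f)$ with $f_k=y_k/\pi_k$. If $\cP$ has fixed size, then
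\begin{equation}\label{eqSYG}
V_\cP(f)=\sum_{k<l}(\pi_k\pi_l-\pi_{kl})(f_k-f_l)^2 .
\end{equation}
The Sen-Yates-Grundy conditions are $\pi_{kl}\le\pi_k\pi_l$ for $k\ne l$.

A Hermitian matrix $0\le K\le I$ defines the design $DSD(K)$ by $pr(s\subseteq\mathbb S)=\det(K_{|s})$. It satisfies $\pi_k=K_{kk}$ and $\pi_k\pi_l-\pi_{kl}=|K_{kl}|^2$. Its variance is therefore
\begin{equation}\label{eqVK}
V_K(f)=\sum_{k<l}|K_{kl}|^2(f_k-f_l)^2+\sum_k(K-K^2)_{kk}f_k^2 .
\end{equation}
The size is fixed iff $K$ is a projection, and in that case
\begin{equation}\label{eqProj}
V_K(f)=\tfrac12|D_fK-KD_f|^2=|(I-K)D_fK|^2\le\|f\|_\pi^2 .
\end{equation}

\subsection{Admissible targets}

A target is a symmetric array $w$ with zero diagonal. We think of $w_{kl}$ as a candidate for $\pi_k\pi_l-\pi_{kl}$, and we set
\[L(f)=\sum_{k<l}w_{kl}(f_k-f_l)^2,\qquad d_k=\sum_lw_{kl}.\]

\begin{definition}[Admissible and connected targets]
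The target $w$ is admissible if, for all $k\neq l$,
\begin{equation}\label{eqAdm}
0\le w_{kl}\le\pi_k\pi_l,\qquad d_k\le\pi_k(1-\pi_k).
\end{equation}
It is $\kappa$-connected if, for all $A\subseteq U$,
\begin{equation}\label{eqCon}
w(A,A^c)\ge\kappa\min\{1,\pi(A),\pi(A^c)\}.
\end{equation}
\end{definition}

A fixed size design satisfying the Sen-Yates-Grundy conditions gives an admissible target through \eqref{eqSYG}. We call the design $\kappa$-connected when this target is. In that case $w(A,A^c)$ is the variance of $\sharp(\mathbb S\cap A)$. Condition \eqref{eqCon} does not ask this variance to grow once the mass of $A$ exceeds $1$. In particular it is compatible with strong spatial balance.

\begin{example}[Simple random sampling]
Here $w(A,A^c)=\frac{n(N-n)}{N^2(N-1)}\,\sharp A\,\sharp A^c$, so one can take $\kappa=\frac12(1-\frac nN)$.
\end{example}

\begin{example}[Local repulsion]
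Let $0<\gamma\le1$. Suppose that $U$ is divided into cells of mass at least $\gamma$, which are the vertices of an arbitrary connected graph. Suppose that $w$ is admissible and that $w_{kl}\ge\gamma\pi_k\pi_l$ whenever $k\neq l$ lie in equal or adjacent cells. Then one can take $\kappa=\gamma^3/4$.

Indeed, if $A^c$ has at least half the mass of each cell, then $w(A,A^c)\ge\gamma^2\pi(A)/2$. The same holds with $A$ and $A^c$ exchanged. In the remaining case, two adjacent cells have opposite majorities and contribute at least $\gamma^3/4$.
\end{example}

\subsection{Main result}

\begin{theorem}[Fixed size DSD with prescribed variance]\label{thMain}
There is an absolute constant $c$ with the following property. Let $0<\kappa\le1/2$ and let $w$ be admissible and $\kappa$-connected. Then there exists a real symmetric projection matrix $K$ of rank $n$ such that $K_{kk}=\pi_k$ for all $k$ and
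\[\kappa^{c}\,L(f)\le V_K(f)\le\kappa^{-c}\,L(f)\qquad\text{for all }f\in\RR^U .\]
\end{theorem}

The existence of a projection with diagonal $\pi$ is the finite case of the carpenter theorem (\citet{Horn}, \citet{Kadison}). Theorem \ref{thMain} adds that the weighted graph $(K_{kl}^2)$ can be prescribed too, up to spectral approximation in the sense of \citet{ST}. The individual entries $K_{kl}^2$ need not be close to $w_{kl}$.

From now on, $X\lesssim Y$ means that $X\le\kappa^{-c'}Y$ for an absolute constant $c'$, and $X\asymp Y$ means that $X\lesssim Y\lesssim X$. As $\kappa\le1/2$, this notation absorbs absolute constants.

\subsection{Results used in the proof}

The first result is due to \citet{MSS} for matrices of rank one. The general case is due to \citet{Cohen} and \citet{Branden}; see also \citet{Bownik}.

\begin{theorem}[Kadison-Singer]\label{thKS}
Let $X_1,\dots,X_s$ be independent random positive semidefinite matrices, each taking finitely many values. If $\sum_iE(X_i)\le\alpha I$ and $E(\tr X_i)\le\delta$ for all $i$, then $\|\sum_iX_i\|\le(\sqrt\alpha+\sqrt\delta)^2$ with positive probability.
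\end{theorem}

The second is due to \citet{LTWZ}, who sharpened a theorem of \citet{Thomassen}.

\begin{theorem}[Orientations modulo $s$]\label{thFlow}
Let $s\ge3$ be odd, and attach integers $b_j$ to the vertices of a $(3s-3)$-edge-connected multigraph, with $\sum_jb_j\equiv0\pmod s$. The edges can be oriented so that, at each vertex $j$, the out-degree minus the in-degree is congruent to $b_j$ modulo $s$.
\end{theorem}

We also use two classical facts.
\begin{itemize}
\item If a real vector is majorized by $(\lambda_i)$, it is the diagonal of a real symmetric matrix with eigenvalues $\lambda_i$ (\citet{Horn}).
\item If every cut of a graph with weights $W$ has weight at least $\kappa$, some random spanning tree contains each edge $jj'$ with probability at most $2W_{jj'}/\kappa$. This is the fractional form of the theorem of \citet{NW} and \citet{Tutte}.
\end{itemize}

Cheeger's inequality will be needed in the following form. Let $m_k\ge d_k$ and $g_k\ge0$ for all $k$. If $w(A,A^c)\ge\gamma\,m(A)$ for all subsets $A$ of the support of $g$, then
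\begin{equation}\label{eqCheeger}
L(g)\ge\tfrac12\gamma^2\|g\|_m^2 .
\end{equation}
Indeed, $\gamma\|g\|_m^2\le\sum_{k<l}w_{kl}|g_k^2-g_l^2|\le(2L(g)\|g\|_m^2)^{1/2}$.

The next lemma is a standard consequence of Theorem \ref{thKS}. It uses the binary rounding of \citet{LSV}; compare \citet{NOU} and \citet{Bownik}. Set $\delta_0=400^{-2}$.

\begin{lemma}[Rounding]\label{lemRound}
Let $A_i$ be finitely many positive semidefinite matrices with $\tr A_i\le\delta_0$, and let $t_i\ge0$ satisfy $\sum_it_iA_i\le I$. There are integers $\nu_i\ge0$ such that $\|\sum_i(\nu_i-t_i)A_i\|\le1/24$.
\end{lemma}

\begin{proof}
First let $B_i\ge0$ satisfy $B=\sum_iB_i\le2I$ and $\tr B_i\le\delta\le1$. Let $X_i$ be $2B_i\oplus0$ or $0\oplus2B_i$ with equal probabilities. Add deterministic positive semidefinite matrices of small trace whose sum is $(2I-B)\oplus(2I-B)$. Theorem \ref{thKS} gives signs such that
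\[\Big\|\sum_i\pm B_i\Big\|\le(\sqrt2+\sqrt{2\delta})^2-2\le6\sqrt\delta .\]

Now round the $t_i$ down to multiples of $2^{-s}$, with $s$ so large that the error has norm at most $\sqrt{\delta_0}$. For $h=s,\dots,1$, add $\pm2^{-h}$ to the coefficients that are odd multiples of $2^{-h}$. Choose the signs as above, with $B_i=2^{-h}A_i$. The coefficients stay nonnegative, and the total error never exceeds $\sqrt{\delta_0}\,(1+6\sum_{h\ge1}2^{-h/2})\le1/24$. This also ensures that $B\le2I$ at each step.
\end{proof}

\section{Constructing approximate strata}\label{secStrata}

We fix the parameters
\begin{equation}\label{eqPar}
r=\Big\lceil\frac{176}{\kappa^2}\Big\rceil,\quad M=\frac{2(r+11)}{\kappa},\quad\lambda=\frac1{384M},\quad\varepsilon=\frac{\lambda\delta_0}{6},\quad n_0=\frac8{\kappa\varepsilon}.
\end{equation}
They are all $\asymp1$. If $n\ge2$, then \eqref{eqAdm} and \eqref{eqCon} applied to singletons give
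\begin{equation}\label{eqDeg}
\kappa\pi_k\le d_k\le\pi_k\le1-\kappa .
\end{equation}
In this section $w$ is admissible and $\kappa$-connected, and $n\ge n_0$.

We look for strata of mass about $M$ whose total internal dispersion is controlled by $L$. A unit that is weakly tied to many distant regions may fit in none of them. Such units form an exceptional set $Z$, and their mass is shared among the strata.

\begin{proposition}[Approximate strata]\label{propStrata}
There are a partition $U=B_1\cup\dots\cup B_m\cup Z$ and numbers $x_{kj}\ge0$, for $k\in Z$ and $1\le j\le m$, such that
\[M\le\pi(B_j)\le3M,\qquad\sum_jx_{kj}=\pi_k,\qquad\sum_{k\in Z}x_{kj}\le1,\]
and, for all $f$,
\begin{equation}\label{eqD}
\cD(f):=\sum_j\cS_{B_j}(f)+\sum_{k\in Z}\sum_jx_{kj}(f_k-\bar f_{B_j})^2\lesssim L(f).
\end{equation}
\end{proposition}

\subsection{A random walk on the population}

The first step is the usual spectral profile argument (see \citet{GMT}).

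\begin{lemma}\label{lemWalk}
There is a stochastic matrix $T$ such that $a_{kl}=d_kT_{kl}$ is symmetric, $\sum_lT_{kl}^2/d_l\le\varepsilon$ for all $k$, and
\[\cE(f):=\sum_{k<l}a_{kl}(f_k-f_l)^2\asymp L(f).\]
\end{lemma}

\begin{proof}
Let $T^0_{kl}=w_{kl}/d_k$, $T^1=(I+T^0)/2$ and $T=T^0(T^1)^t$, where $t$ is chosen below. These matrices are self-adjoint for $\|\cdot\|_d$. The forms $L$ and $\cE$ are those of $I-T^0$ and $I-T$. For $s\in[-1,1]$,
\[\tfrac12(1-s)\le1-s\big(\tfrac{1+s}2\big)^t\le(1+t)(1-s).\]
Hence $L/2\le\cE\le(1+t)L$.

Let $h\ge0$ satisfy $d(h)=1$ and $\|h\|_d^2\ge\varepsilon$. Put $g=(h-\varepsilon/4)_+$. Then $\|g\|_d^2\ge\|h\|_d^2-\varepsilon/2\ge\|h\|_d^2/2$. A subset $A$ of the support of $g$ has $d(A)\le4/\varepsilon$, so that $\pi(A)\le n/2$ by \eqref{eqDeg}. By \eqref{eqCon}, $w(A,A^c)\ge\frac{\kappa\varepsilon}4d(A)$. Now \eqref{eqCheeger} gives $L(h)\ge L(g)\ge\frac{\kappa^2\varepsilon^2}{64}\|h\|_d^2$. The spectrum of $T^1$ lies in $[0,1]$, so
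\[\|T^1h\|_d^2\le\|h\|_d^2-\tfrac12L(h)\le\Big(1-\frac{\kappa^2\varepsilon^2}{128}\Big)\|h\|_d^2 .\]

The vector $(T_{kl}/d_l)_l$ equals $(T^1)^th$ for $h_l=w_{kl}/(d_kd_l)$. This $h$ satisfies $d(h)=1$ and $0\le h_l\le\kappa^{-2}$, whence $\|h\|_d^2\le\kappa^{-2}$. Since $T^1$ is a contraction that preserves positivity and $d(\cdot)$, some $t\lesssim1$ brings the squared norm to at most $\varepsilon$ for every $k$.
\end{proof}

Let $T_k$ be the $k$th row of $T$, and put $\Gamma_k(f)=\sum_lT_{kl}(f_k-f_l)^2$. Then $d_k\Gamma_k\le\cE$ and $\sum_kd_k\Gamma_k=2\cE$. If $\tau$ is a probability vector with $\tau\le4T_k$ entrywise, Jensen's inequality gives
\begin{equation}\label{eqJensen}
(f_k-\tau(f))^2\le\sum_l\tau(l)(f_k-f_l)^2\le4\Gamma_k(f).
\end{equation}

The form $\cE$ is positive definite on $\RR^U$ modulo the constants. We identify the other quadratic forms on this space with their matrices in an $\cE$-orthonormal basis. For a vector $b$ with zero sum, the form $b(f)^2$ then has trace
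\[\|b\|_*^2:=\max_{\cE(f)=1}b(f)^2 .\]
Comparing trace and rank gives a version of the identity of \citet{Foster} for effective resistances:
\begin{equation}\label{eqFoster}
\text{if }\sum_ib_i(f)^2\le C\cE(f)\text{ for all }f,\text{ then }\sum_i\|b_i\|_*^2\le C\dim\operatorname{span}(b_i).
\end{equation}

\subsection{Choice of the centres}

\begin{definition}[Centre]
A unit $u$ is a centre if there are probability vectors $\rho_u\le4T_u$ and $\tau_{ul}\le4T_l$, for $l$ in the support of $\rho_u$, such that
\[\sum_l\rho_u(l)\,\|\tau_{ul}-\rho_u\|_*^2\le128\varepsilon .\]
\end{definition}

We fix such vectors for each centre, and we denote the set of centres by $U_0$. The form
\[Q_u(f)=\sum_l\rho_u(l)\big(\tau_{ul}(f)-\rho_u(f)\big)^2\]
has trace at most $128\varepsilon$. The next lemma says that centres are present in every domain with a small boundary.

\begin{lemma}\label{lemCover}
For all $A\subseteq U$, $\;d(A)\le3\sum_{u\in U_0}d_u\rho_u(A)^2+26\,a(A,A^c)$.
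\end{lemma}

\begin{proof}
Call a nonempty set $B$ a core if $d'_k:=\sum_{l\in B}a_{kl}\ge d_k/4$ for all $k\in B$. We first show that every core contains a centre.

For $k,l\in B$ put $T'_{kl}=a_{kl}/d'_k$, and extend the rows by zero. They are probability vectors with $T'_k\le4T_k$. Let $(\varphi_i)$ be an eigenbasis of $T'$, orthonormal for $\|\cdot\|_{d'}$, with eigenvalues $s_i$. If $f=\sum_i\hat f_i\varphi_i$ on $B$, then $\cE(f)\ge\sum_i(1-s_i)\hat f_i^2$. Let $k,l\in B$ with $a_{kl}>0$. Then $\varphi_i(k)=\varphi_i(l)$ whenever $s_i=1$, and the Cauchy-Schwarz inequality gives
\[\|T'_k-T'_l\|_*^2\le\sum_{s_i<1}\frac{s_i^2}{1-s_i}\,(\varphi_i(k)-\varphi_i(l))^2 .\]
Summing with the weights $a_{kl}$ and using Lemma \ref{lemWalk}, we get
\[\sum_{k,l\in B}a_{kl}\|T'_k-T'_l\|_*^2\le2\sum_is_i^2=2\sum_{k,l\in B}\frac{a_{kl}^2}{d'_kd'_l}\le32\varepsilon\,d(B)\le128\varepsilon\,d'(B).\]
Hence some $u\in B$ is a centre, with $\rho_u=T'_u$ and $\tau_{ul}=T'_l$.

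Now let $A_1=A\cap U_0$ and $A_2=A\setminus U_0$. The set $A_2$ contains no core. We can therefore remove its units one at a time, each unit $k$ having weight less than $d_k/4$ to the current set. This gives $a(A_2,A_2)\le d(A_2)/2$, so
\[\tfrac12d(A_2)\le a(A_2,A_2^c)\le d(A_1)+a(A,A^c).\]
Thus $d(A)\le3d(A_1)+2a(A,A^c)$. For $u\in A_1$ we have $\rho_u(A)^2\ge1-2\rho_u(A^c)\ge1-8T_u(A^c)$. It follows that $d(A_1)\le\sum_{u\in U_0}d_u\rho_u(A)^2+8a(A,A^c)$, which proves the lemma.
\end{proof}

We now select a sparse family of centres with the same covering property.

\begin{lemma}\label{lemSelect}
There is a finite family $J$ of centres, possibly with repetitions, such that for all $f$ and $A$,
\begin{align}
&\sum_{j\in J}Q_j(f)\le84\lambda\,\cE(f),\qquad\sum_{j\in J}\rho_j(f)^2\le5\lambda\|f\|_d^2,\label{eqSel1}\\
&d(A)\le\frac6\lambda\sum_{j\in J}\rho_j(A)+52\,a(A,A^c).\label{eqSel2}
\end{align}
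\end{lemma}

\begin{proof}
Insert $f_l$ in the definition of $Q_u$ and use \eqref{eqJensen}. This gives $Q_u\le32\sum_lT_{ul}\Gamma_l+8\Gamma_u$, so that $\sum_{u\in U_0}d_uQ_u\le80\cE$.

Let $R_u$ be the matrix of the form $\rho_u(f)^2$ in a basis orthonormal for $\|\cdot\|_d$. Its trace is $\sum_l\rho_u(l)^2/d_l\le16\varepsilon$. Since $\rho_u(f)^2\le4\sum_lT_{ul}f_l^2$, we have $\sum_{u\in U_0}d_uR_u\le4I$.

Apply Lemma \ref{lemRound} with $t_u=\lambda d_u$ and $A_u=\lambda^{-1}(Q_u/80\oplus R_u/4)$, whose trace is at most $6\varepsilon/\lambda=\delta_0$. Let $J$ contain $\nu_u$ copies of $u$. The first block gives the bound on $\sum_jQ_j$. The second gives
\[\Big|\frac1\lambda\sum_{j\in J}\rho_j(f)^2-\sum_{u\in U_0}d_u\rho_u(f)^2\Big|\le\frac16\|f\|_d^2 .\]
This proves the rest of \eqref{eqSel1}. Taking $f=1_A$, and using Lemma \ref{lemCover} and $\rho_j(A)^2\le\rho_j(A)$, we obtain \eqref{eqSel2}.
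\end{proof}

\subsection{Two fractional assignments}

The first assignment uses the whole mass of every unit. The second gives a large mass to every element of $J$.

\begin{lemma}\label{lemH}
There are a stochastic matrix $(H_{kj})_{k\in U,j\in J}$ and a number $C_1$, with $23/\kappa\le C_1\lesssim1$, such that for all $f$,
\begin{equation}\label{eqH}
\sum_{k,j}\pi_kH_{kj}(f_k-\rho_j(f))^2\le C_1\cE(f).
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=\lambda^{-1}\sum_j\rho_j$ and $\beta=\kappa/52$. By \eqref{eqDeg} and \eqref{eqSel2}, $\beta\pi(A)\le\sigma(A)+a(A,A^c)$ for all $A$. The max-flow min-cut theorem gives numbers $0\le\phi_{kl}\le a_{kl}/\beta$ and $0\le\sigma'_k\le\sigma_k/\beta$ such that
\[\sigma'_k+\sum_l\phi_{lk}=\pi_k+\sum_l\phi_{kl}=:\theta_k\le2\pi_k/\beta .\]

Start a Markov chain from the measure $\sigma'$. At $k$, it moves to $l$ with probability $\phi_{kl}/\theta_k$, and it stops with probability $\pi_k/\theta_k\ge\beta/2$. The equation for its occupation measure has a unique solution, which is $\theta$. So the total measure of the steps from $k$ to $l$ is $\phi_{kl}$, and that of the paths ending at $k$ is $\pi_k$. Let $q_{ik}$ be the measure of the paths from $i$ to $k$.

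Along a path $k_0,\dots,k_p$, the Cauchy-Schwarz inequality gives
\[(f_{k_p}-f_{k_0})^2\le2\sum_{s=1}^p(p-s+1)^2(f_{k_s}-f_{k_{s-1}})^2 .\]
Given the first $s$ steps, $p-s+1$ is dominated by a geometric variable of parameter $\beta/2$. Its second moment is at most $8/\beta^2$. Hence $\sum_{i,k}q_{ik}(f_k-f_i)^2\le32\beta^{-3}\cE(f)$.

Define $H$ by $\pi_kH_{kj}=\sum_iq_{ik}\,\rho_j(i)/(\lambda\sigma_i)$, where the sum is over the $i$ with $\sigma_i>0$. Write
\[f_k-\rho_j(f)=(f_k-f_i)+(f_i-\tau_{ji}(f))+(\tau_{ji}(f)-\rho_j(f)).\]
We have $\sum_kq_{ik}=\sigma'_i\le\min\{2d_i/\kappa,\sigma_i\}/\beta$. By \eqref{eqJensen}, the left side of \eqref{eqH} is at most
\[3\Big(\frac{32}{\beta^3}\cE(f)+\frac{8}{\kappa\beta}\sum_id_i\Gamma_i(f)+\frac1{\beta\lambda}\sum_jQ_j(f)\Big).\]
This is $\lesssim\cE(f)$ by \eqref{eqSel1}.
\end{proof}

\begin{lemma}\label{lemY}
There are numbers $y_{kj}\ge0$ such that $\sum_jy_{kj}\le\pi_k$, $\sum_ky_{kj}\ge8M$, and for all $f$,
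\[\sum_{k,j}y_{kj}(f_k-\rho_j(f))^2\le23\,\cE(f).\]
Moreover $\pi_k\|e_k-\rho_j\|_*^2\le10/\kappa$ whenever $y_{kj}>0$.
\end{lemma}

\begin{proof}
The Gram matrix $G_{jj'}=\sum_k\rho_j(k)\rho_{j'}(k)/d_k$ has nonnegative entries, and $\|G\|\le5\lambda$ by \eqref{eqSel1}. The vector $p=\sum_{s\ge0}(G/6\lambda)^s\mathbf 1$ is positive and satisfies $Gp\le6\lambda p$ entrywise. Put $h_k=\sum_jp_j\rho_j(k)/d_k$, so that $\rho_j(h)\le6\lambda p_j$.

Let $N_j$ be the set of units $k$ in the support of $\rho_j$ such that
\[h_k\le24\lambda p_j\qquad\text{and}\qquad\|\tau_{jk}-\rho_j\|_*^2\le512\varepsilon .\]
By Markov's inequality, $\rho_j(N_j)\ge1/2$. Let $y_{kj}=\rho_j(k)/(24\lambda)$ for $k\in N_j$, and $y_{kj}=0$ otherwise. Then $\sum_ky_{kj}\ge1/(48\lambda)=8M$. For $k\in N_j$ we have $y_{kj}\le p_j\rho_j(k)/h_k$, so $\sum_jy_{kj}\le d_k\le\pi_k$.

Inserting $\tau_{jk}(f)$, we bound the quadratic form in the statement by
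\[8\sum_kd_k\Gamma_k+\frac1{12\lambda}\sum_jQ_j\le23\cE .\]
Finally $\|e_k-\tau_{jk}\|_*^2\le4/d_k$ by \eqref{eqJensen}, and $512\varepsilon\le1$. So $\pi_k\|e_k-\rho_j\|_*^2\le8/\kappa+2$ for $k\in N_j$.
\end{proof}

\subsection{Proof of Proposition \ref{propStrata}}

We use the following terms.
\begin{itemize}
\item Two elements $j,j'\in J$ are \textit{far} if $\|\rho_j-\rho_{j'}\|_*^2>8C_1$.
\item A pair $(k,j)\in U\times J$ is \textit{close} if $\pi_k\|e_k-\rho_j\|_*^2\le68C_1$.
\item A unit $k$ is \textit{scattered} if, for every $j$, the row $H_k$ gives probability at least $1/2$ to the elements far from $j$.
\end{itemize}

\medskip\noindent\textit{Step 1: scattered units.}
Edges of large resistance are sparse in every subgraph; see \citet{AALO} for related uses of this fact. Put $v_{jj'}=\sum_k\pi_kH_{kj}H_{kj'}$. A variance is at most a mean square deviation, so \eqref{eqH} gives
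\[\sum_{\{j,j'\}}v_{jj'}(\rho_j(f)-\rho_{j'}(f))^2\le C_1\cE(f).\]
By \eqref{eqFoster}, the far pairs within a nonempty $J'\subseteq J$ have total weight at most $\sharp J'/8$. Some element of $J'$ therefore has weight at most $1/4$ to the elements of $J'$ far from it. Removing such elements successively, we order $J$ so that
\[\sum_{j'>j,\ j'\text{ far from }j}v_{jj'}\le\tfrac14\qquad\text{for all }j .\]

For a scattered unit $k$, the numbers $H_{kj}\sum_{j'>j,\ j'\text{ far from }j}H_{kj'}$ have a sum over $j$ of at least $1/4$. Let $x_{kj}$ be proportional to them, with $\sum_jx_{kj}=\pi_k$. Then
\begin{equation}\label{eqX}
x_{kj}\le4\pi_kH_{kj},\qquad\sum_{k\text{ scattered}}x_{kj}\le1 .
\end{equation}

\medskip\noindent\textit{Step 2: the other units.}
Suppose that $k$ is not scattered. For some $j_0$, the set $J_0$ of elements not far from $j_0$ has $H_k(J_0)>1/2$. Let $\bar\rho$ be the average of the $\rho_j$ over $J_0$ with weights $H_{kj}$. Jensen's inequality and \eqref{eqH} give $\pi_k\|e_k-\bar\rho\|_*^2\le2C_1$. Also $\|\bar\rho-\rho_j\|_*^2\le32C_1$ for $j\in J_0$. Hence $(k,j)$ is close for all $j\in J_0$.

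For each close pair put $z_{kj}=H_{kj}+y_{kj}/\pi_k$. All sums below are over close pairs. Every pair with $y_{kj}>0$ is close by Lemma \ref{lemY}. We obtain
\[\sum_jz_{kj}\le2,\qquad m_j:=\sum_k\pi_kz_{kj}\ge8M,\qquad\sum_{k,j}\pi_kz_{kj}(f_k-\rho_j(f))^2\le68C_1\cE(f),\]
and $\sum_jz_{kj}\ge1/2$ if $k$ is not scattered.

Let $\Lambda=3/\delta_0$, and let $O_{kj}$ be the matrix of the form $\pi_k(f_k-\rho_j(f))^2/(68C_1)$. Its trace is at most $1$. Apply Lemma \ref{lemRound} with
\[t_{kj}=\Lambda z_{kj},\qquad A_{kj}=\frac1\Lambda\Big(O_{kj}\oplus\frac12e_ke_k^T\oplus\frac{\pi_k}{m_j}e_je_j^T\Big).\]
The three blocks show that the resulting integers $\nu_{kj}$ satisfy
\begin{equation}\label{eqNu}
\sum_{k,j}\nu_{kj}\pi_k(f_k-\rho_j(f))^2\lesssim\cE(f),\qquad\sum_j\nu_{kj}\le3\Lambda,\qquad\sum_k\nu_{kj}\pi_k\ge\tfrac{23}{24}\Lambda m_j .
\end{equation}
The second block also shows that $\sum_j\nu_{kj}>0$ if $k$ is not scattered. Let $Z$ be the set of units with $\sum_j\nu_{kj}=0$. They are all scattered.

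\medskip\noindent\textit{Step 3: one stratum per unit.}
Split the mass of each $k\notin Z$ among the elements of $J$ in proportion to $\nu_{kj}$. By \eqref{eqNu}, each $j$ receives at least $m_j/4\ge2M$.

We round this allocation as in \citet{LST} and \citet{BD}. Shifting mass alternately around cycles preserves both margins, and reduces the bipartite support to a forest. Root each tree at an element of $J$, and assign each unit to its parent. An element $j$ loses only the share of its own parent, which is at most $1$. So the set $B'_j$ of units assigned to $j$ has mass at least $M$. Since $\nu_{kj}\ge1$ for $k\in B'_j$, we deduce from \eqref{eqH}, \eqref{eqX} and \eqref{eqNu} that
\begin{equation}\label{eqAlmost}
\sum_j\sum_{k\in B'_j}\pi_k(f_k-\rho_j(f))^2+\sum_{k\in Z}\sum_jx_{kj}(f_k-\rho_j(f))^2\lesssim\cE(f)\lesssim L(f).
\end{equation}

Cut each $B'_j$ greedily into sets of mass between $M$ and $3M$. These sets are the strata. Attach the numbers $x_{kj}$ to one of the strata cut from $B'_j$. For every stratum $B\subseteq B'_j$,
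\[\sum_{k\in B}\pi_k(f_k-\rho_j(f))^2=\cS_B(f)+\pi(B)(\bar f_B-\rho_j(f))^2 .\]
As $\sum_{k\in Z}x_{kj}\le1\le\pi(B)$, the bound \eqref{eqAlmost} implies \eqref{eqD}.\hfill$\Box$

\section{Constructing the kernel}\label{secKernel}

The masses of the strata are not integers, so they cannot be sampled independently with fixed sizes. We transfer the fractional parts by a flow, and we realize this flow by off-diagonal blocks of the kernel.

\subsection{Rounding the sample sizes}

Assume that $n\ge n_0$ and take the strata of Proposition \ref{propStrata}. For $k\in Z$ put $\omega_{kj}=x_{kj}/\pi_k$. For $k\notin Z$ put $\omega_{kj}=1$ if $k\in B_j$, and $\omega_{kj}=0$ otherwise. Define
\[\mu_j=\sum_k\pi_k\omega_{kj},\qquad W_{jj'}=\sum_{k,l}w_{kl}\,\omega_{kj}\omega_{lj'}\quad(j\ne j'),\qquad\cW(F)=\sum_{j<j'}W_{jj'}(F_j-F_{j'})^2 .\]
Then $\sum_j\mu_j=n$ and $\sum_{j'\neq j}W_{jj'}\le\mu_j\le4M$.

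Given $f$, let $F_j=\bar f_{B_j}$, so that $\cD(f)=\sum_{k,j}\pi_k\omega_{kj}(f_k-F_j)^2$. The identity
\[F_j-F_{j'}=(F_j-f_k)+(f_k-f_l)+(f_l-F_{j'})\]
gives $\cW(F)\le3L(f)+3\cD(f)$ and $L(f)\le3\cW(F)+3\cD(f)$. By \eqref{eqD},
\begin{equation}\label{eqSplit}
L(f)\asymp\cW(F)+\cD(f).
\end{equation}

\begin{lemma}[Transfers]\label{lemTransfer}
There are numbers $g_{jj'}\ge0$, for $j\ne j'$, such that:
\begin{enumerate}
\item $n_j:=\mu_j+\sum_{j'}(g_{jj'}-g_{j'j})$ is an integer for all $j$;
\item $\sum_{j'}g_{jj'}\le10$ and $\sum_{j'}g_{j'j}\le10$ for all $j$;
\item $\sum_{j\ne j'}g_{jj'}(F_j-F_{j'})^2\asymp\cW(F)$ for all $F\in\RR^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $m\ge2$. Let $I$ be a nonempty proper set of strata, and put $h_k=\sum_{j\in I}\omega_{kj}$. For $0<s<1$, the set $A_s=\{h>s\}$ and its complement each contain a stratum. By \eqref{eqCon},
\[W(I,I^c)=\sum_{k,l}w_{kl}h_k(1-h_l)\ge\sum_{k<l}w_{kl}|h_k-h_l|=\int_0^1w(A_s,A_s^c)\,ds\ge\kappa .\]
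So there is a random spanning tree with edge probabilities at most $2W/\kappa$.

We first reduce the degrees. Root the tree. If a vertex $j$ has children $j_1,\dots,j_p$, keep the edge $jj_1$ and replace $jj_i$ by $j_{i-1}j_i$ for $i\ge2$. The new tree has degrees at most $3$, and its sum of squared increments of $F$ is at most $4$ times the old one. Let $W'$ be its edge probabilities. Every cut of $W'$ has weight at least $1$, every row sum is at most $3$, and the form of $W'$ is at most $8\cW/\kappa$.

Let $s\geq3$ be odd. Join $j$ and $j'$ by $\lceil3sW'_{jj'}\rceil$ parallel edges. Choose integers $b_j$ with $|b_j+s\mu_j|\le1$ and $\sum_jb_j=-sn$. Orient the edges by Theorem \ref{thFlow}, and let each of them carry the amount $1/s$. The net flow $\phi^s$ is antisymmetric and satisfies $|\phi^s_{jj'}|\le3W'_{jj'}+1/s$. Moreover $\mu_j+\sum_{j'}\phi^s_{jj'}$ is within $1/s$ of an integer.

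Let $\phi$ be a limit point as $s\to\infty$. Then $|\phi_{jj'}|\le3W'_{jj'}$, and each $\mu_j+\sum_{j'}\phi_{jj'}$ is an integer. The numbers
\[g_{jj'}=\max(\phi_{jj'},0)+\frac{W_{jj'}}{4M}\]
have the three properties.
\end{proof}

\subsection{Plane rotations inside a stratum}

Inside each stratum we need a version of Horn's theorem in which the matrix is quantitatively irreducible. As in \citet{Kadison} and \citet{LM}, we use a chain of plane rotations.

\begin{lemma}\label{lemHorn}
Let $B\subseteq U$ satisfy $\pi(B)\le n_0$ and $\pi_k\le1-\kappa$ for $k\in B$. Let $P$ be a real positive semidefinite matrix indexed by $B$, with trace $\pi(B)$ and rank at most $p$, where $p\ge1$ is an integer and $(1-\kappa/2)p\le\pi(B)$. Then $P$ is orthogonally conjugate to a matrix $K$ with diagonal $(\pi_k)_{k\in B}$ such that, for all $f$,
\[\cS_B(f)\lesssim\sum_{k<l,\ k,l\in B}K_{kl}^2(f_k-f_l)^2 .\]
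\end{lemma}

\begin{proof}
Let each unit with $\pi_k\ge\kappa/4$ form a group. Gather the other units greedily into groups of mass in $[\kappa/4,\kappa/2)$, and add the remainder to any group. We obtain groups $I_1,\dots,I_q$ with masses $\alpha_i\in[\kappa/4,1-3\kappa/4]$. Thus $p\le q\lesssim1$. Put $\eta=\kappa/(4q)$.

Let $\alpha^{(q)}=\alpha$. For $i=q,\dots,2$, obtain $\alpha^{(i-1)}$ from $\alpha^{(i)}$ by moving $\eta$ from the smaller to the larger of the entries $1$ and $i$, ties being broken arbitrarily. The entries of $\alpha^{(1)}$ lie in $[0,1-\kappa/2]$. The $i$ largest eigenvalues of $P$ have sum at least $i(1-\kappa/2)$ for $i\le p$, and sum $\pi(B)$ for $i\ge p$. By Horn's theorem, there is a real symmetric $q\times q$ matrix with diagonal $\alpha^{(1)}$ and the same nonzero eigenvalues as $P$.

For $i=2,\dots,q$, conjugate this matrix by a rotation in the plane $(1,i)$ that changes the diagonal from $\alpha^{(i-1)}$ to $\alpha^{(i)}$. Such a rotation exists by continuity, since a quarter turn exchanges the two diagonal entries. The product of these entries increases by at least $\eta^2$, and the $2\times2$ determinant is unchanged. So the square of the entry $(1,i)$ is at least $\eta^2$ after the rotation.

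Let $G$ be the final matrix. The later rotations preserve the sum of the squares of the entries $(i',i)$ over $i'\in\{1,i+1,\dots,q\}$. Hence $G_{i'i}^2\ge\eta^2/q$ for one of these $i'$. It follows that the pairs with $G_{i'i}^2\ge\eta^2/q$ form a connected graph.

For $k\in I_i$ and $l\in I_{i'}$ put $K_{kl}=G_{ii'}\sqrt{\pi_k\pi_l/(\alpha_i\alpha_{i'})}$. This matrix has diagonal $\pi$ and the same nonzero eigenvalues as $G$. It is therefore conjugate to $P$. By Jensen's inequality,
\[\sum_{k<l}K_{kl}^2(f_k-f_l)^2\ge\sum_i\alpha_i\cS_{I_i}(f)+\sum_{i<i'}G_{ii'}^2(\bar f_{I_i}-\bar f_{I_{i'}})^2 .\]
The right side is at least
\[\frac\kappa4\sum_i\cS_{I_i}(f)+\frac{\eta^2}{q^2}\max_{i,i'}(\bar f_{I_i}-\bar f_{I_{i'}})^2 .\]
We conclude with $\cS_B(f)=\sum_i\cS_{I_i}(f)+\sum_i\alpha_i(\bar f_{I_i}-\bar f_B)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thMain}}

\noindent\textit{Small samples.}
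Suppose that $n<n_0$. If $\pi(A)\le n/2$, then $w(A,A^c)\ge\frac\kappa n\pi(A)$. Apply \eqref{eqCheeger} to the positive and negative parts of $f$ minus a $\pi$-median. Together with $d_k\le\pi_k$, this gives
\[\frac{\kappa^2}{2n^2}\cS_U(f)\le L(f)\le2\cS_U(f).\]
By \eqref{eqProj}, every projection with diagonal $\pi$ satisfies $V_K\le\cS_U$. For $n=1$, the kernel $K_{kl}=\sqrt{\pi_k\pi_l}$ gives equality. For $n\ge2$, apply Lemma \ref{lemHorn} with $B=U$ to any real projection of rank $p=n$. This gives $\cS_U\lesssim V_K$.

From now on $n\ge n_0$.

\medskip\noindent\textit{Step 1: the coupling matrix.}
By Lemma \ref{lemTransfer}, $n_j=\pi(B_j)+o_j-i_j$, where
\[o_j=\sum_{k\in Z}x_{kj}+\sum_{j'}g_{jj'}\le11,\qquad i_j=\sum_{j'}g_{j'j}\le10 .\]
By \eqref{eqPar} we have $n_j\ge r$ and $n_j+r\le(1+\kappa/2)\pi(B_j)$. In particular $n_j+r\le\sharp B_j$, by \eqref{eqDeg}. Choose a set $S_j\subseteq B_j$ of size $n_j$, a set $E_j\subseteq S_j$ of size $r$, and a set $E'_j\subseteq B_j\setminus S_j$ of size $r$. The union $S$ of the $S_j$ has $n$ elements.

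Let $Y$ be a real matrix with rows indexed by $S^c$ and columns indexed by $S$. Its entries satisfy
\[Y_{kl}^2=\begin{cases}g_{jj'}/r^2&\text{if }l\in E_j,\ k\in E'_{j'},\ j'\ne j,\\ x_{kj}/r&\text{if }l\in E_j,\ k\in Z,\\0&\text{otherwise.}\end{cases}\]
Its columns have squared norm at most $11/r$, and its rows have squared norm at most $1-\kappa$. Give the entries independent uniform signs, and apply Theorem \ref{thKS} to the outer products of the rows. For some choice of signs,
\[\|Y\|\le\sqrt{11/r}+\sqrt{1-\kappa}\le1-\kappa/4 .\]

\medskip\noindent\textit{Step 2: a first projection.}
We use the normal form of \citet{Halmos}. The matrices $R=(I-Y^TY)^{1/2}$ and $R'=(I-YY^T)^{1/2}$ have spectrum in $[\sqrt\kappa/2,1]$, and $YR=R'Y$. With respect to $U=S\cup S^c$, put
\[\Phi=\begin{pmatrix}R\\Y\end{pmatrix},\qquad\Phi'=\begin{pmatrix}-Y^T\\R'\end{pmatrix},\qquad P=\Phi\Phi^T .\]
The matrix $(\Phi\ \ \Phi')$ is orthogonal, so $P$ is a projection of rank $n$.

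Let $h\in\RR^U$, and let $D$ and $D'$ be the restrictions of $D_h$ to $S$ and $S^c$. Put $X=YR^{-1}=R'^{-1}Y$. By \eqref{eqProj},
\[V_P(h)=|\Phi'^TD_h\Phi|^2=|R'(D'X-XD)R|^2\asymp|D'X-XD|^2 .\]
Let $\hat Y=\left(\begin{smallmatrix}0&Y^T\\Y&0\end{smallmatrix}\right)$, and define $\hat X$ in the same way. Then $\hat X=\psi(\hat Y)$ with $\psi(s)=s/\sqrt{1-s^2}$. In an eigenbasis of $\hat Y$, the entries of $D_h\hat X-\hat XD_h$ are those of $D_h\hat Y-\hat YD_h$ multiplied by difference quotients of $\psi$. These quotients lie in $[1,(4/\kappa)^{3/2}]$. Hence
\begin{equation}\label{eqVP}
V_P(h)\asymp\sum_{k,l}Y_{kl}^2(h_k-h_l)^2 .
\end{equation}

\medskip\noindent\textit{Step 3: the diagonal.}
For $k\in S^c$, the entry $P_{kk}$ is the squared norm of row $k$ of $Y$. For $l\in S$, the number $1-P_{ll}$ is the squared norm of column $l$. Therefore $P_{kk}=\pi_k$ on $Z$, and
\[\tr P_{|B_j}=n_j-o_j+i_j=\pi(B_j).\]
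The block $P_{|B_j}$ has at most $n_j+r$ nonzero diagonal entries, so its rank is at most $n_j+r$. Lemma \ref{lemHorn} applies to it with $p=n_j+r$.

Let $O$ be the direct sum of the resulting orthogonal matrices and of the identity on $Z$. Then $K=OPO^T$ is a real projection with diagonal $\pi$. By \eqref{eqVK} and Lemma \ref{lemHorn},
\begin{equation}\label{eqIn}
\sum_j\cS_{B_j}(f)\lesssim V_K(f).
\end{equation}

\medskip\noindent\textit{Step 4: the variance.}
Given $f$, let $h$ be equal to $F_j=\bar f_{B_j}$ on $B_j$, and to $f$ on $Z$. By \eqref{eqProj}, $V_K(f-h)\le\sum_j\cS_{B_j}(f)$. Since $\sqrt{V_K}$ is a seminorm, this bound and \eqref{eqIn} give
\[V_K(f)\asymp V_K(h)+\sum_j\cS_{B_j}(f).\]
The matrix $O$ commutes with $D_h$, so $V_K(h)=V_P(h)$. By \eqref{eqVP},
\[V_K(h)\asymp\sum_{j\ne j'}g_{jj'}(F_j-F_{j'})^2+\sum_{k\in Z}\sum_jx_{kj}(f_k-F_j)^2 .\]
Lemma \ref{lemTransfer} and \eqref{eqSplit} now yield $V_K(f)\asymp\cW(F)+\cD(f)\asymp L(f)$.\hfill$\Box$

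\section{Optimal sampling designs}\label{secOpt}

\subsection{Comparison with other designs}

In this subsection $0<\kappa\le1/2$, and $c$ is the constant of Theorem \ref{thMain}.

\begin{corollary}[Determinantal counterpart]\label{corSYG}
Let $\cP$ be a $\kappa$-connected fixed size design that satisfies the Sen-Yates-Grundy conditions. There is a fixed size design $DSD(K)$ with the same first order inclusion probabilities such that $\kappa^cV_\cP\le V_K\le\kappa^{-c}V_\cP$.
\end{corollary}

This follows from \eqref{eqSYG} and Theorem \ref{thMain}. It applies stratum by stratum to a stratified design. Determinantal designs are strongly Rayleigh (\citet{BBL}). So, under \eqref{eqCon}, this strong form of negative dependence gives the same variances as negative pair correlations, up to constants.

\citet{LM} ask whether their optimal kernels are projections when $n$ is an integer. The next corollary gives an approximate answer that holds for all variables simultaneously.

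\begin{corollary}[Cost of a fixed size]
Let $DSD(K')$ have an integer expected size, and suppose that $V_{K'}(1_A)\ge\kappa\min\{1,\pi(A)\}$ for all $A\subseteq U$. There is a projection $K$ with the same diagonal such that $V_K\lesssim V_{K'}$.
\end{corollary}

\begin{proof}
Put $b_k=(K'-K'^2)_{kk}\le\pi_k$, so that $b(U)=V_{K'}(1_U)\ge\kappa$. For $k\ne l$ let $w_{kl}=|K'_{kl}|^2+b_kb_l/b(U)$. By \eqref{eqVK}, $L\le V_{K'}$, and in particular $d_k\le\pi_k(1-\pi_k)$. Moreover $w_{kl}\le2\pi_k\pi_l/\kappa$. Since $b(A)b(A^c)/b(U)\ge\frac12\min\{b(A),b(A^c)\}$, we also have
\[w(A,A^c)\ge\tfrac12\min\{V_{K'}(1_A),V_{K'}(1_{A^c})\}.\]
Thus $\kappa w/2$ is admissible and $(\kappa^2/4)$-connected, and Theorem \ref{thMain} applies.
\end{proof}

These results also bear on the non-convex problem of \citet{LM}, which is to minimize $\sum_qV_K(z^q)$ for given auxiliary variables $z^q$. The conditions \eqref{eqAdm} and \eqref{eqCon} are linear in $w$. Minimizing $\sum_qL(z^q)$ under these conditions is therefore a linear program. Its value is a lower bound for all the designs $\cP$ of Corollary \ref{corSYG}. By Theorem \ref{thMain}, some fixed size determinantal design attains this value up to the factor $\kappa^{-c}$.

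\subsection{The connection hypothesis cannot be removed}

The loss in Theorem \ref{thMain} must be at least a power of $1/\kappa$. This is so even when the target comes from a sampling design and all inclusion probabilities are close to $1/2$.

\begin{theorem}[A design with no determinantal counterpart]\label{thCounter}
For each integer $\ell\ge2$ there is a fixed size design $\cP$ on $N\le2\ell^5$ units with the following properties.
\begin{enumerate}
\item It satisfies the Sen-Yates-Grundy conditions, it is $\kappa$-connected for $\kappa=\ell^{-4}$, and $\frac12\le\pi_k\le\frac{1+\kappa}2$.
\item If $DSD(K)$ has the same first order inclusion probabilities and $V_K\le CV_\cP$, then
\[C\ge\frac{\kappa^{-1/4}}{32}\ge\frac{(N/2)^{1/5}}{32}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The design.} Take $m=\ell^2$ vertices, called poles. For each ordered pair of distinct poles, add a path of $\ell$ edges directed from the first to the second, with new interior vertices.

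Choose a pole $u$ uniformly and put a unit charge on it. Then, independently on each edge of each path leaving $u$, move one unit of charge from tail to head with probability $1/m$. Let $\xi_i$ be the resulting charge at the vertex $i$, which may be negative. The charges sum to $1$. Given $u$, the mean charge is $1/m$ at every pole and $0$ elsewhere. As this does not depend on $u$,
\begin{equation}\label{eqXi}
var\Big(\sum_iF_i\xi_i\Big)=\frac{m-1}{m^3}\sum_{\text{edges }ii'}(F_i-F_{i'})^2 .
\end{equation}
In particular $var(\xi_i)\le2b_i/m^2$, where $b_i=m$ at the poles and $b_i=1$ elsewhere.

Replace the vertex $i$ by a cluster $U_i$ of $2b_i$ units. This gives $N\le2\ell^5$. Given the charges, draw independent simple random samples of sizes $b_i+\xi_i\in[0,2b_i]$ in the clusters. The design has fixed size $1+\sum_ib_i$, and each $\pi_k$ is $\frac12$ or $\frac12+\frac1{2m^2}$.

Covariances between different clusters are nonpositive by \eqref{eqXi}. For distinct $k,l\in U_i$, symmetry gives
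\[(2b_i-1)(\pi_k\pi_l-\pi_{kl})=\pi_k(1-\pi_k)-\frac{var(\xi_i)}{2b_i}\ge\frac15-\frac1{m^2}\ge\frac1{m^2}.\]
So the Sen-Yates-Grundy conditions hold, and $V_\cP(1_A)\ge m^{-2}$ if $A$ splits a cluster. If $A$ is a nontrivial union of clusters, at least two edges join it to its complement, and \eqref{eqXi} gives the same bound. This proves the first point.

\medskip\noindent\textit{The obstruction.} We use the index of a pair of projections, which also underlies Kadison's integrality condition (\citet{ASS}, \citet{Kadison}). Suppose that $V_K\le CV_\cP$ with $C<\ell/32$. Since $V_K(1_U)=0$, the matrix $K$ is a projection.

Let $P_i$ be obtained from $K_{|U_i}$ by rounding each eigenvalue to the nearer of $0$ and $1$. Put $P=\bigoplus_iP_i$ and $X=K-P$. Summing over the eigenvalues $s$ of $K_{|U_i}$, we find
\begin{equation}\label{eqLocal}
|XD_{1_{U_i}}|^2=\sum_s\min(s,1-s)\le2V_K(1_{U_i})\le4Cb_i/m^2 .
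\end{equation}
The same sum bounds $|\tr P_i-\tr K_{|U_i}|$, and $|\tr K_{|U_i}-b_i|\le1/m$. As $(4C+1)/m<1$, we get $\tr P_i=b_i$. So the rank of $K$ exceeds that of $P$. There is therefore a unit vector $v$ with $Kv=v$ and $Pv=0$, and it satisfies $Xv=v$.

For a pole $u$, let $\chi_u$ be equal to $1$ at $u$, decrease linearly to $0$ along the $2(m-1)$ incident paths, and vanish elsewhere. We view it as a function on $U$ and write $D_u=D_{\chi_u}$. Then $\sum_u\chi_u^2\ge1/2$ everywhere, and $V_\cP(\chi_u)\le2/(m\ell)$ by \eqref{eqXi}.

The sum of the $b_i$ over the support of $\chi_u$ is at most $2m\ell$. By \eqref{eqLocal}, the restriction of $X$ to vectors with this support has squared norm at most $8C/\ell\le1/4$. Since $P$ commutes with $D_u$,
\[\|D_uv\|=\|D_uXv\|\le\|XD_uv\|+|D_uK-KD_u|\le\tfrac12\|D_uv\|+\sqrt{2V_K(\chi_u)} .\]
Hence $\|D_uv\|^2\le16C/(m\ell)$. Summing over the poles gives $1/2\le16C/\ell$, a contradiction.
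\end{proof}

\subsection{Remaining questions}

Theorem \ref{thMain} is an existence theorem. Its constants are far too large for practical use, and the best exponent of $\kappa$ is not determined. Recent algorithms for the Kadison-Singer problem (\citet{EJ}, \citet{JSS}) suggest that the kernel can be computed efficiently, but we have not proved this. Finally, Theorem \ref{thCounter} concerns negative pair correlations only. We do not know whether the connection hypothesis can be dropped from Corollary \ref{corSYG} when $\cP$ is negatively associated or strongly Rayleigh.

\end{document}
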